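# ON LOCAL MAXIMA IN THE SEARCH FOR OPTIMAL TRANSFORMATIONS OF A SET OF RANDOM VARIABLES

Claude

*Autonomous unpublished manuscript*

Each of $M$ random variables is to be transformed so as to maximize the sum of the $k$ largest eigenvalues of their correlation matrix. It is shown, for any distribution, that a local maximum at which every variable has a nonzero loading attains at least $1/k$ of the optimal value. For every $k\ge2$ this fraction is best possible, with $M$ unrestricted, even for Gaussian variables, for which the identity is known to be optimal. Gaussian vectors are constructed, with all correlation eigenvalues at least $0.49$, having strict local maxima which attract the alternating projection algorithm and attain a fraction arbitrarily close to $1/k$. If the correlation eigenvalues of a Gaussian vector are instead at least $m>1/2$, then every local maximum with nonzero loadings and with $k$th eigenvalue above $m^2/(2m-1)$ is linear.

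*Key words and phrases.* Maximal correlation, nonlinear principal components, alternating projections, local maxima.

**1. Introduction.** Let $\mathbf X=(X_1,\dots,X_M)'$ have nondegenerate coordinates. Let $\Phi$ be the set of transformations $\phi=(\phi_1(X_1),\dots,\phi_M(X_M))'$ whose coordinates have mean 0 and variance 1. Write $\lambda_1(\phi)\ge\dots\ge\lambda_M(\phi)$ for the eigenvalues of the correlation matrix $U(\phi)$. Koyak (1987) measured the internal dependence of $\mathbf X$ by

$$g_k^*=\sup_{\phi\in\Phi}g_k(\phi),\qquad g_k(\phi)=\lambda_1(\phi)+\dots+\lambda_k(\phi),\qquad 1\le k<M. \tag{1.1}$$

This is the population version of principal components with optimal scaling [Gifi (1990)]. His main results are as follows.

PROPERTY 1. (a) If the conditional expectation operators between distinct coordinates are compact, the supremum in (1.1) is attained.

(b) An optimal transformation is a fixed point of a map $T_k$ composed of two projections.

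(c) If $\mathbf X$ is Gaussian with standard margins, the identity is optimal for every $k$.

Feizi and Tse (2017) also proved Property 1(c). For categorical variables, they solved the case $k=1$ by an eigenvector and showed, for general $k$, that a block coordinate method converges to stationary points. Guo and Zhang (2022) extended the Gaussian result for the extreme eigenvalues to pairwise Gaussian processes and to nested sums.

An iterative method can at best be expected to find a local maximum, so it matters whether these results have local versions. Linear principal components has no spurious local optima [Baldi and Hornik (1989); see also Hauser, Eftekhari and Matzinger (2018)]. Maximizing a sum of correlations does have them [Chu and Watterson (1993), Feizi, Makhdoumi, Duffy, Kellis and Médard (2017)], but that criterion, unlike $g_k$, involves a combinatorial choice of signs.

For Gaussian variables, one Hermite polynomial applied to every coordinate gives a stationary point, since it linearizes all bivariate regressions [de Leeuw (1988)]. Such points are usually not local maxima (see Section 4). One might therefore hope that Property 1(c) extends to local maxima.

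Call a local maximum *proper* if every variable has a nonzero loading on at least one of the first $k$ components. This is the condition under which $T_k$ is defined. We prove the following.

PROPERTY 2. (a) For any distribution, a proper local maximum satisfies $g_k(\phi)\ge g_1^*\ge g_k^*/k$.

(b) Let $\mathbf X$ be Gaussian, with all eigenvalues of its correlation matrix at least $m>1/2$. Then a proper local maximum with $\lambda_k(\phi)>m^2/(2m-1)$ is linear, and hence optimal.

(c) For every $k\ge2$ and $\varepsilon>0$ there is a Gaussian vector, with all eigenvalues of its correlation matrix at least $0.49$, having a proper strict local maximum $\phi$ which attracts the iterates of $T_k$ from a neighborhood and satisfies

$$g_k(\phi)\le(1+\varepsilon)g_k^*/k,\qquad \lambda_k(\phi)>1/\varepsilon.$$

Thus normality, which settles the global problem, does not improve the worst-case guarantee for local maxima at all. The $k$ components of a locally optimal solution may explain barely more than the first ordinary principal component. Also, the constant $1/2$ in (b) cannot be replaced by anything below $0.49$, however large $\lambda_k(\phi)$ is required to be. We know of no earlier bound on the value of a local maximum of $g_k$ for $k\ge2$, nor of an earlier Gaussian example of a spurious strict local maximum. The three parts of Property 2 are proved in Sections 3, 4 and 5.

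**2. Mathematical framework.** Let $\mathbf H$ be the Hilbert space of random variables with mean 0 and finite variance. By enlarging the probability space we take it to be infinite dimensional. Let $\mathbf H_j$ be the subspace of functions of $X_j$, and $P_j=E[\,\cdot\,|X_j]$ the projection onto it. We give $\Phi$ the norm topology. The projection onto a subspace $F$ is written $\Pi_F$, and $ab^*$ is the operator $q\mapsto\langle b,q\rangle a$.

The operator $S_\phi=\sum_j\phi_j\phi_j^*$ has the same nonzero eigenvalues as $U(\phi)$. By Ky Fan's maximum principle,

$$g_k(\phi)=\max_{\dim F=k}\ \sum_{j=1}^M\|\Pi_F\phi_j\|^2. \tag{2.1}$$

A maximizing $F$ will be called a *principal space*. It is invariant under $S_\phi$, and $\Pi_F\phi_j=\sum_iA_{ji}\phi_i$, where $A$ is a corresponding leading eigenprojection of $U(\phi)$ of rank $k$. The *communalities* are $\psi_j=\|\Pi_F\phi_j\|^2=(AU(\phi))_{jj}$. Koyak's map is

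$$(T_k\phi)_j=P_j\Pi_F\phi_j/\|P_j\Pi_F\phi_j\|. \tag{2.2}$$

The denominator vanishes exactly when $\psi_j=0$.

DEFINITION 2.1. A local maximum of $g_k$ on $\Phi$ is *proper* if it has a principal space for which every $\psi_j$ is positive.

If each $\mathbf H_j$ has dimension at least 2, then (2.1) shows that a strict local maximum is proper. The definition excludes plateaus on which some variables are ignored. For example, take two independent Gaussian pairs with correlations $1/4$ and $1/2$. Then $(X_1,X_2,X_3,(X_4^2-1)/\sqrt2)$ is an improper local maximum of $g_1$, with value $5/4<g_1^*$.

It is convenient to maximize over $\phi$ first and to treat $F$ as the variable. For a bounded operator $C$ between Hilbert spaces, put

$$\psi_C(F)=\max\{\|Ca\|^2: a\in F,\ \|a\|=1\}.$$

The $k$-dimensional spaces near $F$ are $F_z=(I+z)F$, where $z:F\to F^\perp$ is linear. We use the Hilbert–Schmidt norm for $z$. Let $a$ attain $\psi=\psi_C(F)$, let $b\in F$ be orthogonal to $a$, and put $f_t=(I+tz)(a+tb)$. Since $\langle Ca,Cb\rangle=0$,

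$$\frac{\|Cf_t\|^2}{\|f_t\|^2}=\psi+2t\langle Ca,Cza\rangle+t^2Q(z,b)+O(t^3), \tag{2.3}$$

where

$$Q(z,b)=\|C(za+b)\|^2-\psi\|za+b\|^2+2\langle Ca,Czb\rangle. \tag{2.4}$$

Call $C$ *regular at* $F$ if $\psi$ is a positive simple eigenvalue of $\Pi_FC^*C\Pi_F$. Then $\psi_C$ and its maximizing vector are analytic near $F$, and $\psi_C(F_{tz})$ has the expansion (2.3) with $\max_bQ(z,b)$ in place of $Q(z,b)$.

DEFINITION 2.2. Let $\Psi=\sum_j\mu_j\psi_{C_j}$ be a finite sum with positive weights, with every $C_j$ regular at $F$. Its *first* and *second variations* at $F$ are

$$2\sum_j\mu_j\langle C_ja_j,C_jza_j\rangle\qquad\text{and}\qquad J(z)=\sum_j\mu_j\max_bQ_j(z,b).$$

The space $F$ is *stable* if the first variation vanishes and $J$ is negative definite, meaning that $J(z)\le-c\|z\|^2$ for some $c>0$. We write $\Lambda=\sum_j\mu_j\psi_{C_j}(F)\,a_ja_j^*$, an operator on $F$.

The form $J$ is half the Hessian of $z\mapsto\Psi(F_z)$ at 0, and it depends continuously on $F$. By the implicit function theorem, a small smooth perturbation of $\Psi$ has a unique critical point near a stable space, and its Hessian there is negative definite.

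PROPOSITION 2.1. *Let $F^\circ$ be stable for $\Psi=\sum_j\psi_{P_j}$, and put $\phi_j^\circ=P_ja_j/\|P_ja_j\|$. Then $\phi^\circ$ is a proper strict local maximum, and $g_k(\phi^\circ)=\Psi(F^\circ)$. The $k$ largest eigenvalues of $U(\phi^\circ)$ are those of $\Lambda$, and $\lambda_k(\phi^\circ)>\lambda_{k+1}(\phi^\circ)$. From every point of a neighborhood of $\phi^\circ$, the iterates of $T_k$ converge geometrically to $\phi^\circ$.*

PROOF. We have $\operatorname{trace}\Pi_FS_{\phi^\circ}\le\Psi(F)$, with equality at $F^\circ$. So $F^\circ$ is a strict local maximum of this trace, and is therefore invariant under $S_{\phi^\circ}$. Rotating an eigenvector in $F^\circ$ toward one orthogonal to $F^\circ$ shows that the former has the strictly larger eigenvalue. Since $\Pi_{F^\circ}\phi_j^\circ=\psi_j^{1/2}a_j$, the assertions about eigenvalues follow, and the communalities are positive.

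Near $\phi^\circ$, the principal space $F$ and the maps $g_k$ and $T_k$ are now smooth functions of $\phi$. Let $\phi_j(F)$ be the leading unit eigenvector of $P_j\Pi_FP_j$ near $\phi_j^\circ$. Its eigenvalue is simple, so for some $c,c'>0$,

$$g_k(\phi)\le\Psi(F)-c\|\phi-\phi(F)\|^2\le g_k(\phi^\circ)-c'\|\phi-\phi^\circ\|^2. \tag{2.5}$$

The second inequality uses stability and the Lipschitz continuity of $\phi(F)$. Thus $g_k$ has a negative definite Hessian on $\Phi$ at $\phi^\circ$. In a neighborhood, $\|\nabla g_k(\phi)\|^2$ is consequently at least a fixed multiple of $g_k(\phi^\circ)-g_k(\phi)$.

Put $y_j=P_j\Pi_F\phi_j$, so that $\|y_j\|\le1$. By (2.1) and convexity,

$$g_k(T_k\phi)-g_k(\phi)\ge2\sum_j\big(\|y_j\|-\langle y_j,\phi_j\rangle\big)\ge\sum_j\big(\|y_j\|^2-\langle y_j,\phi_j\rangle^2\big)=\tfrac14\|\nabla g_k(\phi)\|^2.$$

Each step therefore shrinks $g_k(\phi^\circ)-g_k(\phi)$ by a fixed factor. Since $T_k$ is continuous and fixes $\phi^\circ$, (2.5) keeps the iterates in the neighborhood and gives geometric convergence. □

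**3. A lower bound for local maxima.** No assumption on the distribution is needed in this section.

LEMMA 3.1. *Let $\phi$ be a proper local maximum, with $F$ as in Definition 2.1, and put $a_j=\psi_j^{-1/2}\Pi_F\phi_j$. Then $\psi_j=\psi_{P_j}(F)$ and $P_ja_j=\psi_j^{1/2}\phi_j$. Moreover, with $C=P_j$ in (2.4),*

$$\sum_jQ_j(z,b_j)\le0 \tag{3.1}$$

*for every $z:F\to F^\perp$ and all $b_j\in F$ with $b_j\perp a_j$.*

PROOF. By (2.1), $\phi_j$ is a local maximum of $\|\Pi_F\,\cdot\,\|^2$ on the unit sphere of $\mathbf H_j$. A local maximum of a quadratic form on a sphere is global, as one sees by restricting to great circles. This gives the first two assertions.

Now put $f_{j,t}=(I+tz)(a_j+tb_j)\in F_{tz}$ and $\phi_j(t)=P_jf_{j,t}/\|P_jf_{j,t}\|$. Then $\phi(t)\to\phi$ as $t\to0$. For small $t$ of either sign,

$$\sum_j\psi_j=g_k(\phi)\ge g_k(\phi(t))\ge\sum_j\|P_jf_{j,t}\|^2/\|f_{j,t}\|^2.$$

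The expansion (2.3) yields (3.1). □

We shall average (3.1) over several directions. This device is familiar from the study of low-rank semidefinite programs [see Mei, Misiakiewicz, Montanari and Oliveira (2017)].

THEOREM 3.1. *Every proper local maximum of $g_k$ satisfies $g_k(\phi)\ge g_1^*\ge g_k^*/k$.*

PROOF. The second inequality is immediate from (1.1). By (2.1), $g_1^*=\sup_{\|w\|=1}\sum_j\|P_jw\|^2$. Put $q_j(w)=\|P_jw\|^2-\psi_j\|w\|^2$. It suffices to prove that $\sum_jq_j(w)\le0$ for all $w\in\mathbf H$.

Write $w=w_0+w_1$ with $w_0\in F$ and $w_1\perp F$, and let $c_j=w_0-\langle w_0,a_j\rangle a_j$. For $e\in F$, apply (3.1) with $z=w_1e^*$ and $b_j=\langle e,a_j\rangle c_j$. This gives

$$\sum_j\Big[\langle e,a_j\rangle^2q_j(w_1+c_j)+2\langle e,a_j\rangle\langle e,c_j\rangle\langle P_ja_j,w_1\rangle\Big]\le0.$$

Sum over $e$ in an orthonormal basis of $F$. Since $\|a_j\|=1$ and $c_j\perp a_j$, we obtain $\sum_jq_j(w_1+c_j)\le0$.

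The vector $(P_j-\psi_jI)a_j$ is orthogonal to $F$. Hence

$$q_j(w)=q_j(w_1+c_j)+2\langle w_0,a_j\rangle\langle P_ja_j,w_1\rangle=q_j(w_1+c_j)+2\langle\phi_j,w_0\rangle\langle\phi_j,w_1\rangle.$$

The last terms add up to $2\langle S_\phi w_0,w_1\rangle$, which is 0 because $F$ is invariant under $S_\phi$. □

In particular, for $k=1$ every proper local maximum is global.

**4. Local maxima: The well-conditioned Gaussian case.** Let $\mathbf X$ be Gaussian with standard margins and correlation matrix $R=(\rho_{ij})$. The normalized Hermite polynomials $h_n(X_j)$, $n\ge1$, form an orthonormal basis of $\mathbf H_j$, and $\langle h_n(X_i),h_l(X_j)\rangle=\delta_{nl}\rho_{ij}^n$ [Lancaster (1969)].

As in Koyak's proof of Property 1(c), we use the Schur product $\circ$ and the Schur powers $R^{(n)}$. Write $\succeq$ for the positive semidefinite order. If $R\succeq mI$, two applications of Schur's product theorem give

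$$R^{(n)}\succeq mI,\qquad B\circ R^{(n)}\succeq m\,(B\circ I)\qquad\text{for all }n\ge1\text{ and }B\succeq0. \tag{4.1}$$

THEOREM 4.1. *Suppose that $R\succeq mI$ with $m>1/2$. If $\phi$ is a proper local maximum of $g_k$ and $\lambda_k(\phi)>m^2/(2m-1)$, then $\phi_j=\pm X_j$ for every $j$.*

PROOF. Let $D=\operatorname{diag}(\psi_j)$ and $A_d=A\circ I$. On $\mathbf H_1\times\dots\times\mathbf H_M$ consider the quadratic form

$$L(\zeta)=\sum_j\psi_j\|\zeta_j\|^2-\sum_{i,j}A_{ij}\langle\zeta_i,\zeta_j\rangle.$$

In the Hermite basis it is block diagonal, with blocks $L_n=D-A\circ R^{(n)}$. Lemma 3.1 gives $P_j\sum_iA_{ji}\phi_i=\psi_j\phi_j$, so $\phi$ lies in the kernel of $L$. If $\tau_n\in\mathbf R^M$ lists the Hermite coefficients of $\phi$ of degree $n$, then

$$L_n\tau_n=0. \tag{4.2}$$

We show that $L$ is nonnegative on two complementary subspaces. For $\tilde\phi\in\Phi$ near $\phi$,

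$$L(\tilde\phi-\phi)=L(\tilde\phi)=g_k(\phi)-\operatorname{trace}AU(\tilde\phi)\ge0.$$

Passing to tangent vectors, $L(\zeta)\ge0$ whenever $\zeta_j\perp\phi_j$ for all $j$. Next let $\zeta_j=\beta_j\phi_j$, and let $(\beta_{rs})$ be the matrix of $\operatorname{diag}(\beta_j)$ in an eigenbasis of $U(\phi)$ adapted to $A$. Then

$$L(\zeta)=\sum_{r\le k}\sum_s\beta_{rs}^2(\lambda_r-\lambda_s)=\sum_{r\le k<s}\beta_{rs}^2(\lambda_r-\lambda_s)\ge0.$$

Split an arbitrary $\zeta$ as $\zeta^\perp+\zeta^\parallel$ along these two subspaces, and put $\bar\zeta=\zeta^\perp-\zeta^\parallel$. The parallelogram law gives $L(\zeta)+L(\bar\zeta)\ge0$. Since $\|\bar\zeta_j\|=\|\zeta_j\|$, (4.1) gives

$$L(\zeta)\ge-L(\bar\zeta)\ge-\sum_j(\psi_j-mA_{jj})\|\zeta_j\|^2.$$

For linear $\zeta$, this says that $B=2D-mA_d-A\circ R\succeq0$. Apply (4.1) to $B\circ R^{(n-1)}$, with $n\ge2$:

$$2D-mA_d-A\circ R^{(n)}\succeq m\big(2D-(m+1)A_d\big).$$

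Equivalently, $L_n\succeq(2m-1)D-m^2A_d$. Now $\psi_j\ge\lambda_k(\phi)A_{jj}$, and $A_{jj}>0$ because $\psi_j>0$. So $L_n$ is positive definite for $n\ge2$, and (4.2) forces $\tau_n=0$. □

The same argument disposes of the Hermite stationary points mentioned in the Introduction. Suppose only that $R\succeq mI$ for some $m>0$, and let $\phi$ be a proper local maximum with $\lambda_k(\phi)>1$. If $\tau_1=0$, every linear $\zeta$ is tangent, so $L_1\succeq0$. Then, for every $n\ge2$, the matrix $L_n=L_1\circ R^{(n-1)}\succeq m(D-A_d)$ is positive definite, contradicting (4.2). A spurious maximum of this kind must therefore mix linear and nonlinear terms.

**5. Spurious local maxima: A Gaussian construction.** Fix $k\ge2$, and let $G$ be standard Gaussian in $\mathbf R^{2k+1}$. Our variables will have the form

$$X_j=u_j'G+(1-|u_j|^2)^{1/2}\xi_j,\qquad |u_j|^2\le0.51, \tag{5.1}$$

where the $\xi_j$ are independent $N(0,1)$ variables, independent of $G$. Then $R\succeq0.49I$.

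Let $\mathcal F\subset\mathbf H$ consist of the functions of $G$. The Wiener chaos decomposition identifies $\mathcal F$ isometrically with the direct sum of the symmetric tensor powers of $\mathbf R^{2k+1}$ of degrees $n\ge1$. Under it, $E[h_n(X_j)|G]$ corresponds to $u_j^{\otimes n}$ [Janson (1997), Chapter 4]. In the Hermite basis of $\mathbf H_j$, the restriction of $P_j$ to $\mathcal F$ is therefore $C_{u_j}$, where

$$C_uq=\big(\langle q,u^{\otimes n}\rangle\big)_{n\ge1}\in\ell^2.$$

DEFINITION 5.1. A *design* is a positive measure $\mu$ with finite support in $\{|u|^2\le0.51\}$. For $k$-dimensional $F\subset\mathcal F$, put $\Psi_\mu(F)=\sum_u\mu(u)\psi_u(F)$, where $\psi_u=\psi_{C_u}$. The unit mass at $u$ is written $[u]$.

PROPOSITION 5.1. *Let $F$ be stable for $\Psi_\mu$ in $\mathcal F$, with operator $\Lambda$. For each atom $u$ take $\lceil N\mu(u)\rceil$ variables (5.1) with $u_j=u$. For large $N$, the function $\sum_j\psi_{P_j}$ has a stable space in $\mathbf H$, and the transformation of Proposition 2.1 satisfies*

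$$g_k(\phi^\circ)/N\to\Psi_\mu(F),\qquad \lambda_k(\phi^\circ)/N\to\lambda_{\min}(\Lambda)\qquad\text{as }N\to\infty.$$

PROOF. For $\zeta_j\in\mathbf H_j$, the variables $\zeta_j-E[\zeta_j|G]$ are mutually orthogonal and have norms at most $\|\zeta_j\|$. Bessel's inequality gives

$$\sum_j\|P_jq\|^2\le\|q\|^2\qquad\text{for }q\perp\mathcal F. \tag{5.2}$$

Split $z:F\to\mathbf H\ominus F$ as $z_0+z_1$, with ranges in $\mathcal F$ and $\mathcal F^\perp$. By (5.2), $N^{-1}\sum_j\|P_jz_1\|=O(N^{-1/2})\|z\|$. By (2.4), $\max_bQ_j(z,b)+\psi_j\|za_j\|^2$ is a quadratic form in $P_jz$. Its norm is bounded independently of $j$ and $N$, since only finitely many eigenvalue gaps occur.

It follows that the first variation of $N^{-1}\sum_j\psi_{P_j}$ at $F$ is $O(N^{-1/2})\|z\|$, and that its second variation is

$$J(z_0)-\operatorname{trace}(z_1\Lambda z_1^*)+O(N^{-1/2})\|z\|^2.$$

This is negative definite, uniformly for large $N$, because $\Lambda$ is positive definite (see (5.3) below).

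Each $\psi_{P_j}(F_z)$ is the largest eigenvalue of a $k\times k$ matrix pencil, with a gap at $z=0$ bounded away from zero. Its third derivatives are thus bounded on a ball about 0, with bound and radius independent of $j$ and $N$. So $N^{-1}\sum_j\psi_{P_j}(F_z)$ is uniformly strongly concave on a fixed ball, and it has a nondegenerate maximum at some $z=O(N^{-1/2})$. Proposition 2.1 completes the proof. □

We record two facts about a stable space $F$ of a design. First, suppose that $z=z_0+z_1$, where the ranges are orthogonal and $C_uz_1=0$ for every atom. Then (2.4) gives

$$J(z)=J(z_0)-\operatorname{trace}(z_1\Lambda z_1^*). \tag{5.3}$$

Finitely many $C_u$ have an infinite-dimensional common kernel, so $\Lambda$ must be positive definite. Second, since the first variation vanishes and $\Pi_FC_u^*C_ua_u=\psi_ua_u$,

$$\Lambda q=\sum_u\mu(u)\langle a_u,q\rangle\,C_u^*C_ua_u\qquad\text{for }q\in F. \tag{5.4}$$

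Label an orthonormal basis of $\mathbf R^{2k+1}$ as

$$e_1,\ e_2,\ V,\ Z_2,\dots,Z_{k-1},\ Y_1,\dots,Y_k,$$

and let $\mathcal E$ be the span of all but the $Y_i$. The design is built in three steps. We first produce one stable nonlinear component while $k-1$ linear components are held fixed. We then release the linear components. Finally, we add $k$ strong factors $Y_i$ which the solution sees only through nonlinear terms.

LEMMA 5.1. *There exist a design $\mu_0$ supported in $\operatorname{span}(e_1,e_2,V)$, a unit vector $Z_1\in\operatorname{span}(e_1,e_2)$ and a unit vector $f\in\mathcal F$ with the following properties.*

(a) *$f$ is the sum of $\gamma V$, with $\gamma>0$, and a tensor of degree 2, and $\langle f,V^{\otimes2}\rangle>0$.*

(b) *Put $\mathcal Z=\operatorname{span}(Z_1,\dots,Z_{k-1})$ and $F_0=\mathcal Z\oplus\mathbf Rf$. For every atom $u$, $C_u$ is regular at $F_0$. On the maps $z$ which vanish on $\mathcal Z$, the first variation of $\Psi_{\mu_0}$ at $F_0$ is zero and the second is negative definite.*

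PROOF. Most of the mass will lie on two nearby points, whose variables are transformed by $(h_2+h_1)/\sqrt2$ and $(h_2-h_1)/\sqrt2$. This pair is nearly neutral in three directions, and the remaining points are light corrections which make all three stable.

*The points.* Let $\eta>0$ be small, and let $y\in[0,1]$ be chosen below. All limits are as $\eta\to0$ and are uniform in $y$. The atoms are $u_j^\pm=p_j\pm v_jV$, $j=1,2,3$, where

$$\begin{aligned}
p_1&=xe_1,\quad x^2=(1+1.72\eta)/2, & v_1&=(\eta/8)^{1/2},\\
p_2&=(e_1+ye_2)/100, & v_2&=1/2,\\
p_3&=(0.48)^{1/2}(e_1+e_2/4), & v_3&=0.
\end{aligned}$$

Their squared norms are at most $0.51$. Put $B_j=p_j^{\otimes2}+v_j^2V^{\otimes2}$ and

$$f=\sum_{j=1}^3c_j(v_jV+B_j),\qquad (c_1,c_2,c_3)=c\,(2,\ 6.92\,\eta v_1,\ \eta/0.48), \tag{5.5}$$

where $c=1+O(\eta)$ makes $\|f\|=1$. Then (a) holds with $\gamma=c_1v_1+c_2v_2$, and $f\to e_1^{\otimes2}$. We have

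$$\gamma^2=\eta/2+O(\eta^2),\qquad \chi:=c_2v_2/\gamma=1.73\eta+O(\eta^2).$$

Let $r_j=\gamma v_j$ and $s_j=\langle f,B_j\rangle$, so that $C_{u_j^\pm}f=(\pm r_j,s_j,0,\dots)$. Here $r_j\to0$ and $(s_1,s_2,s_3)\to(1/2,\,10^{-4},\,0.48)$.

For an acute angle $\vartheta$, put

$$Z_1=\cos\vartheta\,e_1-\sin\vartheta\,e_2,\qquad W=\sin\vartheta\,e_1+\cos\vartheta\,e_2,\qquad \alpha_j=\langle p_j,Z_1\rangle.$$

We choose $\vartheta$ and $y$ so that

$$\alpha_j=(s_j^2-r_j^2)^{1/2},\qquad j=1,2. \tag{5.6}$$

The equation for $j=1$ defines $\vartheta$ as a continuous function of $y$, with $\vartheta\to\pi/4$. For $j=2$, the difference of the two sides tends to $(1-y)/(100\sqrt2)-10^{-4}$. This changes sign on $[0,1]$, so a suitable $y$ exists.

*The variations.* Let $C=C_{u_j^\pm}$ and $F=\mathcal Z\oplus\mathbf R(f+tz)$, where $z$ now denotes a vector orthogonal to $F_0$. With $\iota=(1,0,0,\dots)$ and $\sigma_t=C(f+tz)$,

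$$C\Pi_FC^*=\alpha_j^2\iota\iota^*+\sigma_t\sigma_t^*/(1+t^2\|z\|^2).$$

By interlacing, at most one eigenvalue exceeds $\alpha_j^2$. A number $\lambda>\alpha_j^2$ is an eigenvalue if and only if

$$\big\langle\sigma_t,(\lambda I-\alpha_j^2\iota\iota^*)^{-1}\sigma_t\big\rangle=1+t^2\|z\|^2. \tag{5.7}$$

Put $\psi_j=s_j(r_j+s_j)$ and $d_j=\psi_j-\alpha_j^2$. By (5.6), $d_j=r_j(r_j+s_j)>0$ for $j=1,2$, while $d_3\to0.2304-0.135=0.0954$. In each case $\lambda=\psi_j$ solves (5.7) at $t=0$, which proves regularity.

Let $\Delta=\operatorname{diag}(d_j,\psi_j,\psi_j,\dots)$ and $w=\Delta^{-1}Cf$. Thus

$$w=\frac{(\pm1,1,0,\dots)}{r_j+s_j}\quad(j=1,2),\qquad w=\frac{(0,1,0,\dots)}{s_3}\quad(j=3).$$

Substituting $\lambda=\psi_j+t\delta_1+t^2\delta_2+O(t^3)$ in (5.7) gives

$$|w|^2\delta_1=2\langle w,Cz\rangle,\qquad |w|^2\delta_2=\big\langle Cz-\delta_1w,\ \Delta^{-1}(Cz-\delta_1w)\big\rangle-\|z\|^2. \tag{5.8}$$

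The vector $Cz-\delta_1w$ is the reflection of $Cz$ in $w^\perp$. Up to signs, this reflection exchanges the first two coordinates if $j=1,2$, and changes nothing if $j=3$.

Set $\omega_j=c_j(r_j+s_j)$. Then $\sum_j\omega_j=\|f\|^2=1$, with

$$\omega_1=1-\eta+o(\eta),\qquad\omega_2=O(\eta^{3/2}),\qquad\omega_3=\eta+o(\eta).$$

Let $\mu_0$ divide the mass $\omega_j|w|^2$ equally between $u_j^+$ and $u_j^-$, which coincide for $j=3$. By (5.5) and (5.8), the first variation is $2\langle f,z\rangle=0$. The second variation is $K(z)-\|z\|^2$, where

$$\begin{aligned}
K(z)={}&\sum_{j=1,2}\omega_j\operatorname{Av}\left[\frac{\langle z,u\rangle^2}{\psi_j}+\frac{\langle z,u^{\otimes2}\rangle^2}{d_j}\right]+\omega_3\left[\frac{\langle z,p_3\rangle^2}{d_3}+\frac{\langle z,B_3\rangle^2}{\psi_3}\right]\\
&+\sum_{j=1}^3\frac{\omega_j}{\psi_j}\operatorname{Av}\sum_{n\ge3}\langle z,u^{\otimes n}\rangle^2
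\end{aligned}$$

and Av denotes the average over $u=u_j^\pm$.

*The norm of $K$.* We must show that $K$ has norm less than 1 on $F_0^\perp$. Since

$$(u_j^\pm)^{\otimes2}=B_j\pm v_j(p_j\otimes V+V\otimes p_j),$$

averaging over the sign splits $K$ into the following four orthogonal blocks. It vanishes on their orthogonal complement in $F_0^\perp$.

(i) On tensors of degree at least 3, the norm is at most $\sum_j\omega_j|u_j^\pm|^6/\psi_j$, which tends to $1/2$.

(ii) Consider $z=(b\otimes V+V\otimes b)/\sqrt2$ with $b\in\operatorname{span}(e_1,e_2)$. The quantity $\omega_jv_j^2/d_j=c_jv_j/\gamma$ equals $1-\chi$ for $j=1$ and $\chi$ for $j=2$. The norm is therefore at most

$$2(1-\chi)x^2+2\chi|p_2|^2\le1+(1.72-1.73+0.0007)\eta+o(\eta).$$

(iii) Consider $z\in\operatorname{span}(V,B_1,B_2,B_3)$ with $z\perp f$. Let $B_1^\perp$ be the component of $B_1$ orthogonal to $f$. The vector $\tilde f=f-c_1B_1=\gamma V+c_2B_2+c_3B_3$ satisfies

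$$\|\tilde f\|^2=\gamma^2+(17/16)^2\eta^2+o(\eta^2),\qquad\langle\tilde f,f\rangle=\tfrac32\eta+o(\eta).$$

Hence

$$c_1^2\|B_1^\perp\|^2=\|\tilde f\|^2-\langle\tilde f,f\rangle^2=\gamma^2\big(1-\tfrac{287}{128}\eta+o(\eta)\big), \tag{5.9}$$

and $B_1^\perp/\|B_1^\perp\|\to-V$. The main term of $K$ is the rank-one form $(\omega_1/d_1)\langle z,B_1^\perp\rangle^2$. As $\omega_1/d_1=c_1^2/((1-\chi)\gamma^2)$, its norm is $1+(1.73-\frac{287}{128})\eta+o(\eta)$. The other terms are

$$\big(\tfrac12\eta+o(\eta)\big)\langle z,V\rangle^2+4\chi\langle z,B_2\rangle^2+(\omega_3/\psi_3)\langle z,B_3\rangle^2.$$

They have norm $O(\eta)$, and at $B_1^\perp/\|B_1^\perp\|$ they take the value $\eta/2+o(\eta)$. By first-order perturbation of a simple eigenvalue, the norm of this block is

$$1+\big(2.23-\tfrac{287}{128}\big)\eta+o(\eta),\qquad\text{where }\tfrac{287}{128}=2.242\ldots.$$

(iv) Finally take $z=W$. By (5.9), $s_1^2=\|B_1\|^2-\|B_1^\perp\|^2=x^4-\eta/8+o(\eta)$. Also $r_1=\eta/4+o(\eta)$. Thus

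$$\psi_1=x^4+o(\eta),\qquad\langle p_1,W\rangle^2=x^2-\alpha_1^2=x^2-x^4+\eta/8+o(\eta),$$

and $\langle p_1,W\rangle^2/\psi_1=1-2.94\eta+o(\eta)$. Since $\langle p_3,W\rangle^2\to0.375$,

$$K(W)=1+\big(\tfrac{0.375}{0.0954}-3.94\big)\eta+o(\eta),\qquad\text{where }\tfrac{0.375}{0.0954}=3.9308\ldots.$$

Every block has norm at most $1-0.009\eta+o(\eta)$. Fixing a sufficiently small $\eta$ proves the lemma. □

Heavy clusters of variables will now take the place of the constraint $F\supset\mathcal Z$.

LEMMA 5.2. *For every $\varepsilon>0$ there is a design $\mu_1$ supported in $\mathcal E$, with a stable space $F_1$ and operator $\Lambda_1$, such that:*

(a) *$\Psi_{\mu_1}(F_1)<(1+\varepsilon)\lambda_{\max}(\Lambda_1)$.*

(b) *$\Pi_{F_1}$ maps $\mathcal E$ onto $F_1$, and the cubic $u\mapsto\langle\Pi_{F_1}u,u^{\otimes2}\rangle$ is not identically zero on $\mathcal E$.*

PROOF. For small $\kappa>0$, put

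$$\nu=[Z_1/2]+\frac\varepsilon k\sum_{i=2}^{k-1}[Z_i/2],\qquad\mu_1=\mu_0+\kappa^{-1}\nu.$$

Each $C_{Z_i/2}$ is regular at $F_0$. Moreover,

$$\psi_{Z_i/2}(F)\le\tfrac14-\tfrac3{16}\operatorname{dist}(Z_i,F)^2,$$

with equality if $Z_i\in F$. In the chart at $F_0$, write $z=(z',z'')$ for the restrictions of $z$ to $\mathcal Z$ and to $\mathbf Rf$. Then $\Psi_\nu$ is maximal at every point $(0,z'')$. There its gradient vanishes and its Hessian is $\operatorname{diag}(-\Gamma(z''),0)$, with $\Gamma(0)$ positive definite.

Substitute $z'=\kappa w$ in the equation $\nabla\Psi_{\mu_1}=0$. The equation extends smoothly to $\kappa=0$, where it reads

$$\Gamma(z'')w=\nabla'\Psi_{\mu_0}(0,z''),\qquad\nabla''\Psi_{\mu_0}(0,z'')=0.$$

By Lemma 5.1, this system has a solution with $z''=0$, at which its derivative is block triangular and invertible. The implicit function theorem gives a critical point $F_1$ with $z=O(\kappa)$.

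The mixed block of the Hessian of $\Psi_\nu$ is $O(\|z'\|)$, and its $z''$ block is $O(\|z'\|^2)$. At $F_1$, the Hessian of $\Psi_{\mu_1}$ therefore has $z'$ block $-\kappa^{-1}\Gamma(0)+O(1)$ and mixed block $O(1)$. Its $z''$ block tends to the negative definite Hessian of Lemma 5.1. So $F_1$ is stable for small $\kappa$.

As $\kappa\to0$, we have $\kappa\Psi_{\mu_1}(F_1)\to\frac14(1+\varepsilon(k-2)/k)$, while $\liminf\kappa\lambda_{\max}(\Lambda_1)\ge\frac14$. This gives (a). The conditions in (b) are open, and they hold at $F_0$ because $\Pi_{F_0}Z_i=Z_i$, $\Pi_{F_0}V=\gamma f$ and $\langle f,V^{\otimes2}\rangle>0$. □

The next step adds $k$ factors, each nearly as strong as the whole of the solution obtained so far.

LEMMA 5.3. *For every $\varepsilon>0$ there are a number $\theta>0$ and a design $\mu$ with a stable space $F$ such that*

$$\Psi_\mu(F)<(1+\varepsilon)\theta,\qquad\sum_u\mu(u)\langle u,Y_i\rangle^2\ge\theta\quad\text{for }i=1,\dots,k.$$

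PROOF. Take $\mu_1$ and $F_1$ from Lemma 5.2, with second variation $J_1$. Fix $\theta<\lambda_{\max}(\Lambda_1)$ with $\Psi_{\mu_1}(F_1)<(1+\varepsilon)\theta$. By (5.4), $F_1$ consists of tensors over $\mathcal E$.

Call a subspace *even* if it is fixed pointwise by the isometry of $\mathcal F$ induced by changing the signs of all the $Y_i$. Thus $F_1$ is even. A subspace which is invariant under this isometry, and is close to an even subspace, is itself even.

By Lemma 5.2(b), we can choose $u\in\mathcal E$ with $\langle\Pi_{F_1}u,u^{\otimes2}\rangle\ne0$ and with $\Pi_{F_1}u$ arbitrarily close to a leading unit eigenvector of $\Lambda_1$. For small $t>0$, $C_{tu}$ is regular at $F_1$, and its maximizing vector tends to $\Pi_{F_1}u/\|\Pi_{F_1}u\|$ as $t\to0$. So there is $u_0\in\mathcal E$, with $|u_0|\le1/2$ and $C_{u_0}$ regular at $F_1$, whose maximizing vector $a_0$ satisfies

$$\langle a_0,u_0^{\otimes2}\rangle\ne0,\qquad\Lambda_1-\theta\hat a\hat a^*\text{ is positive definite},\qquad\text{where }\hat a=\frac{\Lambda_1^{-1}a_0}{\|\Lambda_1^{-1}a_0\|}. \tag{5.10}$$

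For small $\delta>0$, put

$$\mu_2=\mu_1+\delta\sum_{i=1}^k\big([u_0+Y_i/2]+[u_0-Y_i/2]\big).$$

On $F_1$, the operators of the new atoms agree with $C_{u_0}$, so they are regular there. Hence $\Psi_{\mu_2}$ has a stable space $F_2$, with operator $\Lambda_2$, and $F_2\to F_1$ as $\delta\to0$. By local uniqueness and the symmetry of $\mu_2$, the space $F_2$ is even. Taking the inner product of (5.4) with $Y_i^{\otimes2}$ gives

$$\Lambda_2\Pi_{F_2}Y_i^{\otimes2}=\frac\delta4\sum_{u=u_0\pm Y_i/2}\langle a_u,u^{\otimes2}\rangle a_u.$$

The sum tends to $2\langle a_0,u_0^{\otimes2}\rangle a_0$. Thus $\Pi_{F_2}Y_i^{\otimes2}\ne0$ for small $\delta$, and its direction tends to $\pm\hat a$.

With $\delta$ fixed and $\beta>0$ small, put

$$\mu=\mu_2+\theta\beta^{-2}\sum_{i=1}^k[\beta Y_i].$$

This design satisfies the second inequality of the lemma. Write

$$C_{\beta Y_i}q=\big(\beta\langle q,Y_i\rangle,\ \beta^2\tilde C_iq\big),\qquad\tilde C_iq=\big(\beta^{n-2}\langle q,Y_i^{\otimes n}\rangle\big)_{n\ge2}.$$

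The operator $\tilde C_i$ is smooth in $\beta$. At $\beta=0$ it is regular at $F_2$, with maximizing vector along $\Pi_{F_2}Y_i^{\otimes2}$. Hence

$$\tilde\Psi=\Psi_{\mu_2}+\theta\beta^2\sum_i\psi_{\tilde C_i}$$

is a small smooth perturbation of $\Psi_{\mu_2}$ with the same symmetry. It has an even critical point $F$, which tends to $F_2$ as $\beta\to0$.

Being even, $F$ is orthogonal to every $Y_i$. So $C_{\beta Y_i}$ is regular at $F$, with the same maximizing vector $a_i$ as $\tilde C_i$. By (2.3), $\Psi_\mu$ and $\tilde\Psi$ have the same value and the same first variation at $F$. By (2.4), the second variation of $\Psi_\mu$ exceeds that of $\tilde\Psi$ by exactly $\theta\sum_i\langle za_i,Y_i\rangle^2$.

Let $\beta\to0$ and then $\delta\to0$. Then $\Psi_\mu(F)\to\Psi_{\mu_1}(F_1)$, and the second variation of $\Psi_\mu$ at $F$ converges in norm to

$$J_1(z)+\theta\sum_i\langle z\hat a,Y_i\rangle^2.$$

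Write $z=z_0+\sum_iY_iq_i^*$, where $q_i\in F_1$ and the range of $z_0$ is orthogonal to the $Y_i$. By (5.3), the limit equals

$$J_1(z_0)-\sum_i\big\langle(\Lambda_1-\theta\hat a\hat a^*)q_i,q_i\big\rangle,$$

which is negative definite by (5.10). Choosing $\delta$ small and then $\beta$ small completes the proof. □

THEOREM 5.1. *For every $k\ge2$ and $\varepsilon>0$ there exist an integer $M$, a Gaussian vector in $\mathbf R^M$ with standard margins and $R\succeq0.49I$, and a transformation $\phi^\circ\in\Phi$ such that:*

(a) *$\phi^\circ$ is a proper strict local maximum of $g_k$, and the iterates of $T_k$ converge to it geometrically from a neighborhood.*

(b) *$\lambda_k(\phi^\circ)>\max\{\lambda_{k+1}(\phi^\circ),\,1/\varepsilon\}$.*

(c) *$g_k(\phi^\circ)<(1+\varepsilon)g_k^*/k$.*

PROOF. Apply Proposition 5.1 to the design of Lemma 5.3. For large $N$, (a) and (b) follow from Propositions 2.1 and 5.1, and $g_k(\phi^\circ)<(1+\varepsilon)N\theta$. Now use the identity transformation and the space $\operatorname{span}(Y_1,\dots,Y_k)$ in (2.1). This gives

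$$g_k^*\ge\sum_{i=1}^k\sum_{j=1}^M\langle u_j,Y_i\rangle^2\ge kN\theta,$$

which proves (c). □

Both inequalities of Theorem 3.1 are therefore simultaneously sharp within the Gaussian family.

The symmetry used in the construction is not essential to the conclusion. The variable $h_n(X_j)$ can be represented by the $j$th column of $(R^{(n)})^{1/2}$, placed in the $n$th summand of the fixed space $\bigoplus_n\mathbf R^M$. Since $|\rho_{ij}|\le0.51$ for $i\ne j$, the projections $P_j$ are then smooth functions of $R$, in operator norm, near our example. Stable spaces persist under such perturbations, so (a)–(c) hold on an open set of correlation matrices.

**6. Discussion.** The problem (1.1) is unchanged by one-to-one measurable transformations of the margins. Our Gaussian results thus apply when the observed variables are unknown one-to-one functions of Gaussian ones, which is where an algorithm is actually needed. They have two consequences in that setting.

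(i) A solution may be isolated and attracting, with large leading eigenvalues separated from the rest, and still miss almost a factor $k$.

(ii) If the latent correlation matrix has smallest eigenvalue $m>1/2$, a proper local maximum can be certified from its $k$th eigenvalue. For $m=0.6$, for instance, $\lambda_k(\phi)>1.8$ implies that the latent variables have been recovered up to sign.

The examples are worst cases. They use a very large number of variables, most of them weakly correlated, and we make no claim about the chance of reaching the spurious maximum from a random start.

Two questions are left open. We do not know whether the condition on $\lambda_k(\phi)$ in Theorem 4.1 can be dropped. Also, for $k\ge2$, let $m_k$ be the infimum of those $m$ for which the conclusion of that theorem holds, for all $M$, under some lower bound on $\lambda_k(\phi)$ depending only on $m$ and $k$. Theorems 4.1 and 5.1 give $0.49\le m_k\le0.5$, but we have not determined the exact value.
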